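# NEARLY SHARP BOUNDS ON THE WORST-CASE CONDITIONING GAIN OF SPARSE TRIANGULAR PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete orthogonal or Cholesky factorization replaces a full rank matrix $A$ with $n$ columns by $AR^{-1}$, where $R$ is triangular in some ordering and has $s$ nonzeros per row on average. When $A^TA$ has a bounded number of nonzeros per row, we determine the worst-case reduction of the spectral condition number up to a factor $\log\log s$. For every such $A$, some factor reduces the condition number by order $\log s/\log\log s$, or to a constant. For regularized least squares problems built from random cubic graphs, no choice of ordering, pattern, and values gains more than $O(\log s)$. These matrices have at most three nonzeros per row. The bound holds with probability tending to one, for all $s\ge2$ and all condition numbers up to a fixed small power of $n$. Consequently, the fill per row needed in the worst case to bring a large condition number $\kappa$ down to 3 lies between $\exp(c\kappa)$ and $\exp(C\kappa\log\kappa)$. The results concern singular values in exact arithmetic, not conjugate gradient iteration counts.

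**Key words.** preconditioner, incomplete orthogonalization, incomplete Cholesky factorization, fill, least squares problems, lower bound, random regular graph

**AMS subject classifications.** 65F08, 65F20, 65F25, 65F50, 05C80

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be sparse and of full column rank, and consider the least squares problem

$$\min_x\|b-Ax\|_2. \tag{1}$$

Large instances are commonly solved by the conjugate gradient (CG) method on the normal equations, whose matrix is $B=A^TA$. The standard bound on the number of iterations is proportional to $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. A preconditioner $R$ replaces $A$ by $Q=AR^{-1}$, with the aim of making $\kappa(Q)$ small.

Many general purpose methods take $R$ sparse and triangular. They include incomplete Cholesky factorization (IC) [22], its shifted form [21], the methods of Tismenetsky [24] and Kaporin [14], and incomplete Gram–Schmidt methods [13, 23]. Wang, Gallivan, and Bramley [25] proved that incomplete modified Gram–Schmidt (IMGS) and its compressed form CIMGS succeed for every drop set. They noted that their theory does not ensure a smaller condition number, and they left the choice of the drop set open. Behind both points is a question that does not depend on the algorithm: how much can a triangular factor of a given size achieve?

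Call a nonsingular $R\in\mathbb R^{n\times n}$ an *$s$-factor* if it has at most $sn$ nonzeros and is upper triangular in some ordering of the unknowns. Define

$$\kappa_s(A)=\inf\{\kappa(AR^{-1}) : R\text{ is an }s\text{-factor}\}.$$

The ordering, the pattern, and the values are all free, and the cost of finding them is ignored.

Earlier work bearing on $\kappa_s$ is of two kinds. Positive results use structure. If $A$ has at most two nonzeros per row, then $B$ is a diagonal scaling of a diagonally dominant matrix [4]. In that case $\kappa_s(A)=O(1)$ for a constant $s$ [19, 16], and a simple randomized elimination needs only polylogarithmically more fill on Laplacians [17]. For banded matrices, sparse approximations follow from decay estimates [6, 3].

Negative results concern other quantities. Exact factors of sparse matrices can need quadratic fill in every ordering [20]. Several classes slightly larger than the Laplacians are as hard to solve as general systems [18]. There are also lower bounds for algorithms with restricted access to the matrix [7], including one based on expanders of large girth [2]. None of these limits an approximate factor that may depend on all of $A$.

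We show that, among matrices with $\kappa(A)\le\kappa$ and at most $d\ge7$ nonzeros in each row of $A^TA$,

$$c\Big(1+\frac{\kappa}{\log s}\Big)\ \le\ \sup_A\kappa_s(A)\ \le\ C_d\Big(1+\frac{\kappa\log\log s}{\log s}\Big)\qquad(\kappa\ge1,\ s\ge16). \tag{2}$$

The supremum is over matrices of all sizes. The lower bound uses matrices with at most three nonzeros per row and of size polynomial in $\kappa$ and $s$. The theory for two nonzeros per row therefore does not extend to three. We know of no published bound of either kind in (2).

Section 2 constructs a factor that gives the upper bound. Section 3 proves the lower bound, which is the main result. Section 4 gives consequences for IMGS, CIMGS, and IC. Norms are Euclidean or spectral unless marked. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_d$ depends only on $d$.

## 2. A paved factorization and its properties

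The construction eliminates the unknowns in blocks whose pivot matrices are nearly diagonal. It replaces the inverse in each Schur complement by a polynomial. Elimination of nearly diagonal blocks is used for diagonally dominant matrices in [19], and the polynomial step is the idea behind [6]. For general matrices, the blocks come from a theorem of Bourgain and Tzafriri [5], which we use in the form of [26, Proposition 5.1].

**LEMMA 2.1** ([5, 26]). *Let $X$ be a symmetric matrix of order $t$ with zero diagonal, and let $0<\varepsilon<1$. There is an index set $F$ with $|F|\ge\varepsilon^2t/70$ and $\|X_{FF}\|\le\varepsilon\|X\|$.*

The algorithm has one parameter $L\ge2$.

**Algorithm** $[R]=\mathrm{PAVE}[B,L]$

**begin**

1. Set $a=1/(1+L^2)$, $\varepsilon=a/8$, $\hat B=(1-a)B/\|B\|+aI$, $E=\emptyset$, and $T=\{1,\dots,n\}$.

**for** $j=1,2,\dots$ while $T\ne\emptyset$

2. Form $S_j=\hat B_{TT}-\hat B_{TE}\hat B_{EE}^{-1}\hat B_{ET}$.
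3. Choose $F_j\subseteq T$ with $|F_j|\ge\varepsilon^2|T|/70$ such that $D_j=(S_j)_{F_jF_j}$ and its diagonal part $\Delta_j$ satisfy $\|D_j-\Delta_j\|\le\varepsilon$.
4. Choose a polynomial $q_j$ of least degree with $|q_j(x)-1/x|\le\varepsilon/(2j^2)$ on $[a,1]$.
5. Form $\tilde S_j=\hat B_{TT}-\hat B_{TE}\,q_j(\hat B_{EE})\,\hat B_{ET}$.
6. Set $R_{F_jE}=0$, $R_{F_jF_j}=\Delta_j^{1/2}$, and $R_{F_j,T\setminus F_j}=\Delta_j^{-1/2}(\tilde S_j)_{F_j,T\setminus F_j}$.
7. Move $F_j$ from $T$ to $E$.

**endfor**

**end**

**THEOREM 1.** *Let $A$ have full column rank, let $B=A^TA$ have at most $d$ nonzeros in each row, and let $L\ge2$. Then PAVE completes. Its output is an $s$-factor with $s=\exp(C_dL\log L)$, and*

$$\kappa(AR^{-1})\le2\big(1+\kappa(A)^2/L^2\big)^{1/2}.$$

*Proof.* The spectrum of $\hat B$ lies in $[a,1]$, and so do the spectra of its principal submatrices and Schur complements. The off-diagonal part of $S_j$ therefore has norm at most 1, and Lemma 2.1 supplies a nonempty $F_j$. The output has a positive diagonal and is upper triangular in the order $F_1,F_2,\dots$.

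Let $D$ and $\Delta$ be the direct sums of the $D_j$ and of the $\Delta_j$. Let $N$ be the block upper triangular matrix whose $j$th block row consists of the rows $F_j$ of $S_j$. Block elimination gives $\hat B=U^TU$ with $U=D^{-1/2}N$. Put $\tilde N=\Delta^{1/2}R$. Treating the block diagonal and the remaining block rows separately gives

$$\|\tilde N-N\|\le\varepsilon+\sum_j\frac{\varepsilon}{2j^2}\le2\varepsilon .$$

Now

$$RU^{-1}=\Delta^{-1/2}D^{1/2}\big(I+D^{-1/2}(\tilde N-N)U^{-1}\big).$$

The squared singular values of $\Delta^{-1/2}D^{1/2}$ are within $\varepsilon/a=1/8$ of 1. The last factor is within $2\varepsilon/a=1/4$ of $I$. Hence $\kappa(RU^{-1})\le\sqrt{9/7}\cdot5/3<2$. Also $\kappa(AU^{-1})^2=1-a+a\kappa(A)^2$. Multiplying gives the stated bound.

It remains to count nonzeros. Chebyshev approximation gives $\deg q_j\le CL\log(jL)$. A row in block $j$ thus has at most $d^{\deg q_j+2}\le(jL)^\alpha$ nonzeros, for a positive integer $\alpha\le C_dL$ independent of $j$. With $\xi=\varepsilon^2/70\ge cL^{-4}$, we have $|F_j|\le n(1-\xi)^{j-1}$. The total is at most

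$$nL^\alpha\sum_{j\ge1}j^\alpha(1-\xi)^{j-1}\le nL^\alpha\,\alpha!\,\xi^{-\alpha-1}\le n\exp(C_dL\log L).\qquad\square$$

Theorem 1 bounds the size of $R$, not the cost of computing it, since step 2 forms exact Schur complements. It spends exponential fill for a gain of order $L$. The next section shows that exponential fill cannot be avoided.

## 3. A lower bound for all triangular factors

For even $n$, let $G$ be a uniformly random simple cubic graph on $n$ vertices, with adjacency matrix $H$. We consider the regularized problem with

$$A=\begin{pmatrix}H\\ \eta I\end{pmatrix},\qquad B=H^2+\eta^2I,\qquad 0<\eta\le1. \tag{3}$$

Each row of $A$ has at most three nonzeros, and each row of $B$ has at most seven. Since $\eta^2I\preceq B\preceq10I$, we have $\kappa(A)\le\sqrt{10}/\eta$.

**THEOREM 2.** *There are absolute constants $\beta,c,C>0$ such that the following holds with probability tending to one as $n\to\infty$. For all $n^{-\beta}\le\eta\le1$ and $2\le s\le n^\beta$, the matrix (3) satisfies*

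$$\kappa_s(A)\ge\frac{c}{\eta\log s}\ge\frac{c}{\sqrt{10}}\cdot\frac{\kappa(A)}{\log s}.$$

*Moreover, let $R$ be an $s$-factor for which $Q=AR^{-1}$ has $\kappa(Q)\le\sqrt{10}/\eta$. Then at least $c\eta n/\log^2s$ singular values of $Q$ are at most $C\eta\log s\,\|Q\|$.*

Sparsity of $R$ does not limit the reach of $R^{-1}$, so the proof works with the rows of $R$ itself. Among the last unknowns in any ordering, we find of order $n/\log s$ indices $k$ that the later unknowns do not determine locally. For each one we build an approximate null vector of $H$ that is large at $k$ and negligible on the rest of the support of row $k$. That row can nearly annihilate the vector only if $r_{kk}$ is small. A determinant estimate shows that these diagonal entries cannot all be small.

### 3.1. Properties of the graph

Define polynomials by $\phi_0=1$, $\phi_1=x/3$, and $x\phi_t=\phi_{t-1}+2\phi_{t+1}$. On any cubic graph, $\phi_t(H)$ is the transition matrix for $t$ steps of the nonbacktracking random walk. We have $\phi_{2t}(0)=(-1/2)^t$ and $\phi_{2t+1}(0)=0$. For $|x|\le2.9$ the roots of $2y^2-xy+1$ have modulus below $0.89$, so

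$$|\phi_t(x)|\le C_*\,0.9^{\,t}\qquad(|x|\le2.9) \tag{4}$$

with an absolute constant $C_*$. Fix an integer $p\ge4$ so large that

$$48^2\Big(\sum_{t\ge p}C_*\,0.9^{2t}\Big)^2\le\frac1{12p}. \tag{5}$$

Let $\mathcal T$ be the infinite cubic tree and $H_{\mathcal T}$ its adjacency operator. Its spectral measure $\mu$ at a vertex has the Kesten–McKay density

$$\varrho(x)=\frac{3\sqrt{8-x^2}}{2\pi(9-x^2)},\qquad |x|\le\sqrt8 .$$

The entry of $f(H_{\mathcal T})$ for two vertices at distance $t$ is $\langle f\rangle_t=\int f\phi_t\,d\mu$. Write $\gamma_t(z)$ for this entry when $f(x)=1/(x-z)$. The standard formula for the tree resolvent gives $|\gamma_t(z)|\le C2^{-t/2}$ for $\operatorname{Im}z>0$.

There are absolute constants $\theta_0>0$ and $0<\delta<1/4$ such that the following hold with probability tending to one.

- **(G1)** Apart from the simple eigenvalue 3, the spectrum of $H$ lies in $[-2.9,2.9]$.
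- **(G2)** Every set $X$ of at most $\theta_0n$ vertices spans at most $(1+\frac1{8p})|X|$ edges.
- **(G3)** There is a set $V_0$ of at least $n-\sqrt n$ vertices with the following property. For $k\in V_0$, the ball of radius $\delta\log_2n$ about $k$ is a tree. For every $i$ in this ball and every vertex $j$,
$$\big|(H-z)^{-1}_{ij}-\gamma_{\operatorname{dist}(i,j)}(z)\big|\le n^{-\delta}\qquad(|\operatorname{Re}z|\le1,\ \ n^{-1/2}\le\operatorname{Im}z\le1).$$

Property (G1) follows from Friedman's theorem [9]. Property (G2) is small set edge expansion [10, Theorem 4.16].

Property (G3) follows from the local law of Huang and Yau [12, Proposition 2.1 and Theorem 4.2], restated in [11, section 2.1]. For small constants $0<\mathfrak r\ll\mathfrak c<1/2$, that result gives two statements with probability tending to one. First, all but $n^{\mathfrak c}$ vertices have a tree as their ball of radius $(\mathfrak c/4)\log_2n$. These vertices form $V_0$. Second, take the union of the balls of radius $\mathfrak r\log_2n$ about any $i$ and $j$, and complete it to a cubic graph by attaching infinite trees. Its $(i,j)$ resolvent entry differs from $(H-z)^{-1}_{ij}$ by at most a fixed negative power of $n$, uniformly in the stated range of $z$.

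For $i$ as in (G3) and $\delta$ small, there are two cases. If the union is connected, it is a tree and its entry is $\gamma_{\operatorname{dist}(i,j)}(z)$. Otherwise its entry is zero and $|\gamma_{\operatorname{dist}(i,j)}(z)|\le Cn^{-\mathfrak r}$. This gives (G3).

From now on $G$ satisfies (G1)–(G3) and $n$ is large. No further randomness of $G$ is used.

**LEMMA 3.1.** *Let $f:\mathbb R\to\mathbb R$ vanish outside $[-1,1]$ and have Lipschitz constant $\Lambda$. For $i,j$ as in (G3),*

$$|f(H)_{ij}-\langle f\rangle_{\operatorname{dist}(i,j)}|\le C\Lambda n^{-\delta}.$$

*Proof.* Put $u=n^{-1/2}$ and $f_u(x)=\pi^{-1}\int f(y)\operatorname{Im}(x-y-\mathrm iu)^{-1}dy$. Since $\int|f|\le2\Lambda$, property (G3) gives the estimate for $f_u$. The Poisson kernel gives $\sup|f-f_u|\le C\Lambda u\log(1/u)\le C\Lambda n^{-\delta}$. This bounds the change in both entries when $f_u$ is replaced by $f$. $\square$

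Write $B_u=H^2+u^2I$, so that $uB_u^{-1}=\operatorname{Im}(H-\mathrm iu)^{-1}$. For $n^{-1/2}\le u\le1$, property (G3) gives

$$(B_u^{-1})_{kk}\le C/u\quad(k\in V_0),\qquad \operatorname{tr}B_u^{-1}\le Cn/u. \tag{6}$$

In the trace, the vertices outside $V_0$ contribute at most $\sqrt n/u^2\le n/u$.

**LEMMA 3.2.** *Let $\eta\ge n^{-1/2}$, and let $R$ be upper triangular with $R^TR\succeq B$. If $J\subseteq V_0$ and $|J|\ge\eta n$, then $\sum_{k\in J}r_{kk}^2\ge c|J|^2/n$.*

*Proof.* By triangularity, $r_{kk}^2$ is the minimum of $\|Rx\|^2$ subject to $x_k=1$ and $x_j=0$ for all $j>k$. It is therefore at least

$$d_k=\min\{x^TBx:\ x_k=1,\ x_j=0\text{ for }j\in J,\ j>k\}.$$

The numbers $d_k$, $k\in J$, are the elimination pivots of the Schur complement of $B$ on $J$. Their product is $\det B/\det B_{J^cJ^c}$.

Put $\zeta=|J|/n\ge\eta$. Monotonicity, Jacobi's identity, Hadamard's inequality, and (6) give

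$$\det B_{J^cJ^c}\le\det(B_\zeta)_{J^cJ^c}=\det B_\zeta\,\det(B_\zeta^{-1})_{JJ}\le(C/\zeta)^{|J|}\det B_\zeta .$$

Also

$$\log\frac{\det B_\zeta}{\det B}=\int_\eta^\zeta2u\operatorname{tr}B_u^{-1}\,du\le Cn\zeta=C|J|.$$

The geometric mean of the $d_k$ is thus at least $c\zeta$, and so is their arithmetic mean. $\square$

### 3.2. Closed sets of unknowns

View the system $Hx=0$ as a bipartite graph of equations and unknowns. Equation $e$ says that the unknowns at the three neighbors of vertex $e$ sum to zero. A *walk of $t$ double steps* is a nonbacktracking walk $v_0,e_1,v_1,\dots,e_t,v_t$ between unknowns.

Fix an integer $\ell\ge p$ and put $W=\sum_{t=p}^{\ell}\phi_{2t}(H)$. Call a set $Z$ of unknowns *closed* if it obeys two rules.

- **(C1)** If a walk of $t$ double steps, $1\le t\le p$, has both ends in $Z$, then all unknowns of $e_1,\dots,e_t$ are in $Z$.
- **(C2)** If $(W\mathbf 1_Z)_v\ge1/24$, then $v\in Z$.

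Since $W$ is entrywise nonnegative, intersections of closed sets are closed. Every set $X$ therefore has a least closed superset $\overline X$. Closure operations on expanders are a familiar tool in proof complexity [1]. Rule (C2) is included to control the norm of the null vectors built below.

**LEMMA 3.3.** *There is an absolute constant $\theta>0$ such that $|X|\le\theta n/\ell$ implies $|\overline X|\le12p|X|$.*

*Proof.* The empty set is closed, so assume $X\ne\emptyset$. Start with $Z=X$ and repair violations of the rules one at a time. Call an equation *full* if its three unknowns are in $Z$. Let $E$ be the set of full equations, and put $\Psi=2|E|-|Z|$. Initially $\Psi\ge-|X|$.

A repair of (C2) adds one unknown and lowers $\Psi$ by at most 1.

If a walk violates (C1), take a maximal run of consecutive equations on it that are not full. The unknowns at both ends of this run lie in $Z$. Add to $Z$ all unknowns of the $q$ distinct equations in the run. These equations and their unknowns form a connected bipartite graph with $3q$ edges. If the two ends of the run differ, this graph has at most $2q+1$ unknowns, of which at least two are old. If the ends coincide, it contains a cycle, so it has at most $2q$ unknowns, of which at least one is old. In both cases at most $2q-1<2p$ unknowns are added, and $\Psi$ increases by at least 1.

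After $a_1$ repairs of (C1) and $a_2$ repairs of (C2), we thus have

$$|Z|\le|X|+a_2+2pa_1,\qquad a_1\le|X|+a_2+\Psi. \tag{7}$$

Suppose for the moment that

$$|Z|\le n\min\{\theta_0/2,\ 1/(48\ell)\}. \tag{8}$$

Regard $E$ and $Z$ as vertex sets of $G$. Counting incidences gives $|E|\le|Z|$. The number $3|E|=\mathbf 1_E^TH\mathbf 1_Z$ is at most the number of edges spanned by $E\cup Z$ plus the number spanned by $E\cap Z$. By (G2), $3|E|\le(1+\frac1{8p})(|E|+|Z|)$, so $\Psi\le|Z|/(4p)$. Inserting this in (7) gives

$$|Z|\le6p(|X|+a_2).$$

By (G1) and (4), $W\mathbf 1_Z$ is the sum of a constant vector with entries at most $\ell|Z|/n\le1/48$ and a vector of norm at most $|Z|^{1/2}\sum_{t\ge p}C_*0.9^{2t}$. The second vector is at least $1/48$ at every unknown added by (C2). Hence (5) gives $a_2\le|Z|/(12p)$. It follows that $|Z|\le12p|X|$.

Take $\theta=\min\{\theta_0/2,1/48\}/(14p)$. If $|Z|\le12p|X|$ before a repair, then $|Z|\le14p|X|$ after it. Thus (8) holds, and the bound $12p|X|$ is restored. The process ends at $\overline X$. $\square$

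### 3.3. Approximate null vectors that avoid a closed set

On $\mathcal T$, each function $u\mapsto\phi_{\operatorname{dist}(u,w)}(0)$ solves $H_{\mathcal T}y=0$. This kernel is the covariance of the Gaussian wave of eigenvalue zero [8]. We combine these functions to steer a solution around $Z$. The estimate of repeated encounters with $Z$ follows the idea of Khas'minskii's lemma [15].

**LEMMA 3.4.** *Let $Z$ be closed with $|Z|\le2^\ell$, let $k\in V_0\setminus Z$, and let $\rho$ be a positive integer with $6\rho\le\delta\log_2n$. Identify the ball of radius $6\rho$ about $k$ with a ball in $\mathcal T$. There is a vector $g$, supported within distance $2\rho$ of $k$, with the following properties.*

*(a) The function $y(u)=\sum_w\phi_{\operatorname{dist}(u,w)}(0)g_w$ on $\mathcal T$ has $y(k)=1$, and $|y(u)|\le2^{-\rho/2}$ at every point of $Z$ in the ball.*

*(b) $\|g\|_1\le2^{\ell+1}$.*

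*(c) $g^Tf(H_{\mathcal T})g\le7\int f\,d\mu$ for every continuous $f\ge0$.*

*Proof.* Root $\mathcal T$ at $k$. Set $y(k)=1$, and set $y=0$ at odd depths. Let $e$ have odd depth, parent $v$, and children $w,w'$. The ordinary rule is

$$y(w)=y(w')=-y(v)/2 .$$

There is one exception. If $e$ has depth less than $2\rho$, $y(v)\ne0$, and $w\in Z$, set $y(w)=0$ and $y(w')=-y(v)$. We then call $e$ a *turn* and $w'$ its *exit*, and we write $v_e,w_e,w'_e$ for the three vertices.

By (C1) with $t=1$, both children can lie in $Z$ only if $v$ does. Induction on depth shows that the rule is well defined and that $y$ vanishes on $Z$ down to depth $2\rho$. In particular, no exit lies in $Z$.

Writing $\mathbf 1_w$ for a coordinate vector, put

$$g=\mathbf 1_k+\sum_{\text{turns }e}\frac{y(v_e)}3\,(\mathbf 1_{w_e}-\mathbf 1_{w'_e}). \tag{9}$$

The function generated by $\mathbf 1_k$ obeys the ordinary rule everywhere. The function generated by $\mathbf 1_w-\mathbf 1_{w'}$ equals $3/2$ at $w$ and $-3/2$ at $w'$. It obeys the ordinary rule below these vertices and vanishes elsewhere. Hence $g$ generates $y$. There are at most $|Z|$ turns and $|y|\le1$, which gives (b).

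Suppose the exit of a turn $\tilde e$ lies $t$ double steps below the exit of a turn $e$. The walk $w_e,e,w'_e,\dots,\tilde e,w_{\tilde e}$ has $t+1$ double steps and both ends in $Z$. Since $w'_e\notin Z$, rule (C1) forces $t\ge p$.

Let $u$ have depth $2i\ge2$ and $y(u)\ne0$. Let $\nu(u)$ count the exits on the path from $k$ to $u$, including $u$. Then $|y(u)|=2^{\nu(u)-i}$. The spacing of exits gives $\nu(u)\le(\rho+1)/2$, so $|y(u)|\le2^{-\rho/2}$ when $i>\rho$. This proves (a).

For (c), consider a uniformly random descending path from $k$. It visits a given vertex of depth $2i\ge2$ with probability $\frac23 4^{-i}$. Since $|y(v_e)|=|y(w'_e)|$,

$$\sum_{\text{turns }e}y(v_e)^2=\frac32\sum_{\nu\ge1}4^\nu\Pr[\text{the path visits at least }\nu\text{ exits}]. \tag{10}$$

Condition on the path having reached an exit $u$. An exit $t$ double steps below $u$ is reached with probability $4^{-t}$. Here $t\ge p$, and the sibling of that exit is in $Z$. If $t\le\ell$, this sibling contributes at least $\frac23 4^{-t}$ to $(W\mathbf 1_Z)_u$. As $u\notin Z$, rule (C2) bounds the probability of another exit by

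$$\tfrac32(W\mathbf 1_Z)_u+4^{-\ell}|Z|\le\tfrac1{16}+2^{-\ell}\le\tfrac18 .$$

Thus (10) is at most $\frac32\sum_{\nu\ge1}4^\nu8^{1-\nu}=12$.

The summands of (9) are mutually orthogonal for the form $f(H_{\mathcal T})$. Indeed, exchanging the two subtrees below a turn $e$ is an automorphism of $\mathcal T$. It negates the summand of $e$, and it fixes $\mathbf 1_k$ and the summands of all other turns of no greater depth. The form equals $\int f\,d\mu$ at $\mathbf 1_k$ and is at most $4\int f\,d\mu$ at $\mathbf 1_w-\mathbf 1_{w'}$. Since $1+\frac49\cdot12<7$, (c) follows. $\square$

To carry $y$ over to the finite graph, we use a filter of de la Vallée Poussin type.

**LEMMA 3.5.** *For $0<\eta\le1$ there is a function $h$, vanishing outside $[-1,1]$ and with Lipschitz constant at most $C\eta^{-2}$, such that*

$$|h(x)|\le C\eta^{-1}(1+|x|/\eta)^{-3},\qquad\int hq\,d\mu=q(0)$$

*for every polynomial $q$ of degree at most $1/\eta$.*

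*Proof.* Fix a smooth even function $\chi$ that equals 1 on $[-3,3]$ and vanishes outside $[-4,4]$. Put $K(\vartheta)=\pi^{-1}\sum_{j\in\mathbb Z}\chi(j\eta)\exp(2\mathrm ij\vartheta)$. Then $|K'|\le C\eta^{-2}$. Poisson summation gives $|K(\vartheta)|\le C\eta^{-1}(1+|\vartheta|/\eta)^{-3}$ for $|\vartheta|\le\pi/2$. On that interval define

$$h(\sin\vartheta)=K(\vartheta)\cos^3\vartheta/\varrho(\sin\vartheta).$$

The size and Lipschitz bounds hold because $\varrho$ is smooth and positive on $[-1,1]$. Further,

$$\int hq\,d\mu=\int_{-\pi/2}^{\pi/2}K(\vartheta)\cos^4\vartheta\;q(\sin\vartheta)\,d\vartheta .$$

The odd part of $q$ contributes nothing. For even $q$, the factor multiplying $K$ is a trigonometric polynomial in $2\vartheta$ of degree at most $2+1/(2\eta)\le3/\eta$. The integral is therefore its value at zero, which is $q(0)$. $\square$

**LEMMA 3.6.** *There are absolute constants $c_0>0$ and $0<\beta_0<1/2$ with the following property. Suppose $\eta\ell\le c_0$ and $2^\ell/\eta\le n^{\beta_0}$. Let $Z$ be closed with $|Z|\le2^\ell$, and let $k\in V_0\setminus Z$. Then some $x\in\mathbb R^n$ satisfies*

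$$x_k\ge\tfrac12,\qquad\|x_Z\|\le\eta^2,\qquad\|Bx\|^2\le C\eta^3 .$$

*Proof.* Put $\Gamma=2^\ell/\eta\ge16$ and $\rho=\lceil C_0\log\Gamma\rceil$, where $C_0$ is a large absolute constant. Once $C_0$ is fixed, take $c_0$ and $\beta_0\le\delta/7$ so small that $6\rho\le1/\eta$ and $6\rho\le\delta\log_2n$. With $g$ and $h$ from Lemmas 3.4 and 3.5, set $x=h(H)g$. By Lemma 3.1, for every $j$,

$$\Big|x_j-\sum_w\langle h\rangle_{\operatorname{dist}(j,w)}\,g_w\Big|\le C\Gamma^2n^{-\delta}\le\tfrac12\Gamma^{-2}. \tag{11}$$

If $\operatorname{dist}(j,k)\le4\rho$, the distances in (11) are at most $6\rho$. The corresponding shortest paths stay in the ball of radius $6\rho$, so these are also distances in $\mathcal T$. Lemma 3.5 gives $\langle h\rangle_t=\phi_t(0)$ for $t\le6\rho$. The sum in (11) therefore equals $y(j)$.

If $\operatorname{dist}(j,k)>4\rho$, the distances exceed $2\rho$. Since $\int|h|\,d\mu\le C$, inequality (4) bounds the sum by $C\Gamma\,0.9^{2\rho}$.

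Choose $C_0$ so that this last quantity and $2^{-\rho/2}$ are both at most $\frac12\Gamma^{-2}$. Then $x_k\ge1/2$, and $|x_j|\le\Gamma^{-2}$ for $j\in Z$. Hence $\|x_Z\|\le2^{\ell/2}\Gamma^{-2}\le\eta^2$.

Finally, $\|Bx\|^2=g^Tf(H)g$ with $f(\lambda)=(\lambda^2+\eta^2)^2h(\lambda)^2$. By Lemma 3.5, $f$ has Lipschitz constant at most $C\eta^{-3}$, and

$$\int f\,d\mu\le C\eta^2\int_{\mathbb R}(1+|\lambda|/\eta)^{-2}d\lambda\le C\eta^3 .$$

Lemmas 3.1 and 3.4 now give $\|Bx\|^2\le C\eta^3+C\Gamma^3n^{-\delta}\le C\eta^3$. $\square$

### 3.4. Proof of Theorem 2

Put $c_1=\theta/(39p)$ and $\ell=\lceil C_1\log s\rceil$. Take $C_1$ so large that $\ell\ge p$ and $12ps\ell/c_1\le2^\ell$ for every $s\ge2$. Then take $\beta$ so small that $2^\ell/\eta\le n^{\beta_0}$ throughout the range of the theorem.

It suffices to prove the second assertion. It gives the first for factors with $\kappa(Q)\le\sqrt{10}/\eta$, and the other factors satisfy the first trivially.

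Number the vertices so that $R$ is upper triangular, and scale $R$ so that $\|Q\|=1$. Then $M=R^TR$ satisfies

$$B\preceq M\preceq10\eta^{-2}B\preceq100\eta^{-2}I. \tag{12}$$

Let $c_2\le\min\{c_0,c_1\}$ be a small absolute constant, to be fixed below. Put $\tau=c_2/(\eta\ell)$, and let $\nu$ be the number of singular values of $Q$ below $1/\tau$. We must show that $\nu\ge c\eta n/\ell^2$. If $\tau<1$ then $\nu=n$, so assume $\eta\ell\le c_2$.

*Selection of rows.* Let $T$ consist of the last $\lfloor\theta n/\ell\rfloor$ indices, and put

$$J_0=\big\{k\in T:\ k\notin\overline{\{k+1,\dots,n\}}\big\}.$$

Downward induction on $k$ shows that $T\subseteq\overline{J_0}$. By Lemma 3.3, $|J_0|\ge|T|/(12p)\ge3c_1n/\ell$.

At most $c_1n/\ell$ rows of $R$ have more than $s\ell/c_1$ nonzeros. At most $\sqrt n\le c_1n/\ell$ indices lie outside $V_0$. Removing both kinds from $J_0$ leaves a set $J$ with $|J|\ge c_1n/\ell\ge\eta n$. Lemma 3.2 gives

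$$\sum_{k\in J}r_{kk}^2\ge cn/\ell^2. \tag{13}$$

*Testing one row.* Write $r_k^T$ for row $k$ of $R$. For $k\in J$, let $Z$ be the closure of the off-diagonal support of this row. That support lies in $\{k+1,\dots,n\}$, so $k\notin Z$. Its size is at most $s\ell/c_1\le\theta n/\ell$, so Lemma 3.3 gives $|Z|\le2^\ell$.

Take $x$ from Lemma 3.6. By (12), $\|r_k\|\le10/\eta$, and therefore

$$\tfrac12|r_{kk}|\le|r_k^Tx|+\|r_k\|\,\|x_Z\|\le\|B^{-1}r_k\|\,\|Bx\|+10\eta .$$

Hence

$$r_{kk}^2\le C\eta^3\|B^{-1}r_k\|^2+C\eta^2. \tag{14}$$

*Summation.* The eigenvalues of $Y=B^{-1/2}MB^{-1/2}$ are the numbers $\sigma_i(Q)^{-2}$. Exactly $\nu$ of them exceed $\tau^2$, and none exceeds $10\eta^{-2}$. Using (6) and $\|B^{-1}\|\le\eta^{-2}$, we obtain

$$\sum_{k=1}^n\|B^{-1}r_k\|^2=\operatorname{tr}(YB^{-1})\le C\tau^2n/\eta+10\nu\eta^{-4}.$$

Combining this with (13), (14), and $\tau\ge1$ gives

$$\frac{cn}{\ell^2}\le C\eta^2\tau^2n+\frac{C\nu}{\eta}=\frac{Cc_2^2\,n}{\ell^2}+\frac{C\nu}{\eta}.$$

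The constants $c$ and $C$ here do not depend on $c_2$. Choosing $Cc_2^2\le c/2$ yields $\nu\ge c\eta n/(2C\ell^2)$, as required. $\square$

## 4. Consequences for IMGS, CIMGS, and IC

Theorems 1 and 2 together give the worst-case relation between fill and conditioning.

**THEOREM 3.** *Fix $d\ge7$. Consider the full column rank matrices $A$, of any size, with $\kappa(A)\le\kappa$ and at most $d$ nonzeros in each row of $A^TA$.*

*(a) The bounds (2) hold for all $\kappa\ge1$ and $s\ge16$.*

*(b) For all sufficiently large $\kappa$, every such $A$ has an $s$-factor with $\kappa(AR^{-1})\le3$ and $s=\exp(C_d\kappa\log\kappa)$. Some such $A$ has no factor of this quality with $s\le\exp(c\kappa)$.*

*Proof.* For the upper bound in (a), apply Theorem 1 with $L$ a small multiple, depending on $d$, of $\log s/\log\log s$. If this gives $L<2$, take $R=I$. For the lower bound, note that $\kappa_s(A)\ge1$ always. When $\kappa\ge\sqrt{10}$, apply Theorem 2 with $\eta=\sqrt{10}/\kappa$ and $n$ large. Part (b) follows from Theorem 1 with $L=\kappa$ and from the lower bound in (a). $\square$

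IMGS, CIMGS, and IC all return triangular factors. Theorem 2 therefore covers each of them under every static or dynamic drop set, ordering, and diagonal modification. Only the final factor is counted, so the intermediate storage of CIMGS does not help. For example, take $\eta=n^{-\beta}$ in (3). Every triangular factor with at most $n^{1+\beta}$ nonzeros then leaves a condition number of at least $cn^\beta/\log n$, while $\kappa(A)\le\sqrt{10}\,n^\beta$.

The matrix $Q$ produced by IMGS has full rank [25], so it can be factored again. One might hope that the gains of successive passes multiply. For the matrices (3) and a fixed ordering, the total gain grows at most linearly with the number of passes, within the range of Theorem 2.

**THEOREM 4.** *Let $A$ be as in Theorem 2, on the event described there. Let $R_1,\dots,R_q$ be nonsingular and upper triangular in a common ordering, each with at most $s$ nonzeros in every row. If $s\ge2$ and $s^q\le n^\beta$, then*

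$$\kappa(AR_1^{-1}\cdots R_q^{-1})\ge\frac{c\,\kappa(A)}{q\log s}.$$

*Proof.* The product $R_q\cdots R_1$ is an $s^q$-factor, so Theorem 2 applies. $\square$

## 5. Conclusion

When the normal equations have a bounded number of nonzeros per row, a triangular factor with $s$ nonzeros per row can always reduce the condition number by order $\log s/\log\log s$, or to a constant. For $s$ and $\kappa(A)$ up to a small power of $n$, there are problems with three nonzeros per row on which no such factor gains more than $O(\log s)$. Any stronger guarantee for a pattern selection rule must therefore use properties of $A$ beyond its sparsity and its condition number.

Several questions remain. The factor $\log\log s$ between the two sides of (2) has not been removed. The exponent $\beta$ is small, and we do not know how far the logarithmic bound extends toward complete fill.

The factor of Theorem 1 is not obtained by dropping entries alone. It is open whether CIMGS, with a suitable shift, ordering, and drop set, attains the same gain.

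Finally, Theorem 2 gives many singular values that are small relative to the largest, but it does not exclude their clustering. A lower bound on the number of CG iterations, valid for every sparse triangular factor, would need a further argument.
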